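\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\real}{\mathbb{R}}
\newcommand{\compl}{\mathbb{C}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\sa}[1]{\mathsf{#1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Zc}{Z_{\mathrm{c}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\LARGE\bf Learning controllers for generic LMI regions\\ whenever a common certificate exists}
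\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input and state samples of an unknown linear system are available. They form a matrix of full row rank and are affected by a disturbance with an energy bound. We look for a state feedback that places in a given LMI region the eigenvalues of all systems consistent with the samples. Bisoffi, De Persis and Tesi posed this problem with a common Lyapunov-like certificate. Their conditions are sufficient in general, and were shown to be necessary for halfplanes, disks and their intersections. For every LMI region and rational input, we give an algorithm that returns such a feedback if and only if a common certificate exists for that region or for some LMI region inside it. Its running time is polynomial in the input length and in the logarithm of the inverse feasibility margin. If the certificate must refer to a prescribed description of the region, the same is achieved when the description has blocks of bounded rank, as for cones, strips and conics, whereas the problem is coNP-hard without such a bound. Finally, for bounded rank and fixed $\eps>0$, one linear matrix inequality (LMI) of polynomial size is sufficient, and is necessary up to a factor $1+\eps$ on the disturbance bound. The results are theoretical, and the polynomials involved have high degree.
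\end{abstract}

\section{Introduction}

A noisy experiment on a linear system does not single out one model, so a controller computed from it has to work for a whole set of models. Under an energy bound on the disturbance this set is a matrix ellipsoid. Its stabilization with a common Lyapunov function is characterized exactly by a linear matrix inequality (LMI), through a matrix S-lemma \cite{vanwaarde} or Petersen's lemma \cite{petersen,bdtPetersen}.

Requirements on damping and speed of response are expressed naturally by the LMI regions of \cite{cg}. Bisoffi, De Persis and Tesi \cite{bdt} brought these regions to noisy data. They ask for a gain and a matrix $P\succ0$ that satisfy the inequality of \cite{cg} for all consistent models. For a generic region they obtain a sufficient condition \cite[Thm.~1]{bdt}. They obtain necessity when the matrix $\beta$ describing the region has rank one \cite[Thm.~2]{bdt}, which leaves out even the cone that bounds the damping ratio. The obstacle is that the uncertain matrix enters the inequality $\operatorname{rank}\beta$ times.

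Repeated blocks are usually handled by scalings, see \cite{cga} for LMI regions and \cite{mushtaq} for the structured singular value. In our problem scalings can lose an arbitrarily large factor in the tolerated disturbance (Section~\ref{sec:ct}). Matrix sums of squares \cite{sh} are asymptotically exact, but general convergence rates such as \cite{ff} need an order that grows with the number of variables. The real stability radius \cite{qiu} analyzes a given gain exactly, but does not design one. The data-driven design in \cite{mh} assumes that the disturbance in the experiment is known. We are not aware of a tractable design that succeeds whenever the problem in \cite{bdt} is feasible, even for a cone.

Our contribution, under the energy bound and the rank assumption of \cite{bdt}, is such a design for \emph{all} LMI regions. It succeeds exactly when the problem in \cite{bdt} is feasible for the given region or for any LMI region inside it, however described. For rational input, its time is polynomial in the input length and in the logarithm of the inverse feasibility margin (Theorem~\ref{thm:main}). The key is that all these certificates amount to one condition on a numerical range, whose violation involves only eight quadratic functions, whatever the size of the system and of the region. Such systems are decidable in polynomial time \cite{barvinok93,gp}, a principle used for trust-region problems in \cite{bienstock}.

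We then consider the problem in \cite{bdt} with its prescribed description of the region. It is solved at polynomial cost, in the same sense, if the blocks of $\beta$ have bounded rank (Theorem~\ref{thm:rank}). This covers all regions in \cite[Table~III]{bdt} and their intersections. Without a rank bound it is coNP-hard (Theorem~\ref{thm:hard}), so the freedom in the certificate is essential in Theorem~\ref{thm:main}. Lastly, for bounded rank, a relaxation in the style of \cite{sh} loses at most a factor $1+\eps$ at an order independent of dimensions and data (Theorem~\ref{thm:lmi}).

As in \cite{bdt}, necessity always refers to a \emph{common} matrix $P$. We do not treat instantaneous disturbance bounds, and we make no claim of practical efficiency.

\textbf{\itshape Structure:} Section~\ref{sec:review} collects known tools and Section~\ref{sec:setting} states the problem. The main result is in Section~\ref{sec:main}. Section~\ref{sec:prescribed} deals with a prescribed description and Section~\ref{sec:lmi} with conditions in LMI form. Section~\ref{sec:ex} compares the conditions on two examples.

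\textbf{\itshape Notation:} $\He M:=M+M^{\sa H}$, $\langle X,Y\rangle:=\tr X^\top Y$, and $j$ is the imaginary unit. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, $\otimes$ for the Kronecker product, $\circ$ for the entrywise product and $e_i$ for coordinate vectors. A contraction is a matrix with $\|\Upsilon\|\le1$, real unless stated otherwise.

\section{Review on LMI regions and algorithmic tools}
\label{sec:review}

\begin{definition}{\cite[Def.~2.1]{cg}}
The LMI region with data $\alpha=\alpha^\top\in\real^{s\times s}$ and $\beta\in\real^{s\times s}$ is
$\cS:=\{z\in\compl\colon\alpha+\He\{z\beta\}\prec0\}$.
Its characteristic matrix is
$M_\cS(A,P):=\alpha\otimes P+\He\{\beta\otimes(AP)\}$.
\end{definition}

Such a set is open, convex and symmetric about the real axis. Note that $M_\cS$ depends on the data and not only on the set. A matrix is \emph{$\cS$-stable} if its spectrum lies in $\cS$.

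\begin{fact}{\cite[Thm.~2.2]{cg}}
A real matrix $A$ is $\cS$-stable if and only if $M_\cS(A,P)\prec0$ for some $P=P^\top\succ0$.
\end{fact}

A finite intersection of LMI regions is the LMI region with data $\alpha=\diag(\alpha_i)$, $\beta=\diag(\beta_i)$, so it needs no separate treatment. Data given in this form have \emph{block rank at most $r$} if $\operatorname{rank}\beta_i\le r$ for all $i$. Any intersection of the regions in \cite[Table~III]{bdt} has block rank at most $2$.

We use two results on polynomial time in the bit model.

\begin{fact}{\cite[Thm.~1.2, Cor.~1.6]{gp}}
\label{fact:gp}
Fix $k$. Let $q_1,\dots,q_k$ be polynomials of degree at most $2$ in $d$ variables and $\pi$ a polynomial in $k$ variables, all with rational coefficients. Whether $\pi(q_1(x),\dots,q_k(x))=0$ for some $x\in\real^d$ can be decided in time polynomial in $d$, $\deg\pi$ and the length of the coefficients.
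\end{fact}

\begin{fact}{\cite[Thm.~4.3.13]{gls}}
\label{fact:gls}
Let $f\colon\real^d\to\real$ be convex and $2^b$-Lipschitz with $f(0)=0$, and let an oracle evaluate $f$ at rational points to any requested accuracy. A rational $y$ with $f(y)\le\min_{|x|\le1}f(x)+2^{-b}$ can be computed in oracle time polynomial in $d$ and $b$.
\end{fact}

Fact~\ref{fact:gls} is the cited theorem applied to the ball of radius $2$.

\section{Data-driven control with a common certificate}
\label{sec:setting}

\subsection{Problem formulation}

The setting is that of \cite[\S III]{bdt}. The plant is $x^\circ=A_\star x+B_\star u+d$, where $x\in\real^n$, $u\in\real^m$, and $x^\circ$ stands for $\dot x$ or $x^+$. The columns of $U_0$, $X_0$, $X_1$ are $T$ samples of $u$, $x$, $x^\circ$. Given a matrix $\Delta$ that bounds the disturbance, the consistent models form the set
\begin{equation*}
\cC:=\{(A,B)\colon X_1=AX_0+BU_0+D,\ DD^\top\preceq\Delta\Delta^\top\}.
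\end{equation*}

\begin{assumption}
\label{ass}
The matrix $\Theta:=\smat{X_0\\U_0}$ has full row rank and $(A_\star,B_\star)\in\cC$.
\end{assumption}

The problem posed in \cite[(13), (14)]{bdt} is
\begin{equation}
\label{P1}
\begin{aligned}
&\text{find}&&P=P^\top\succ0,\ K\\
&\text{s.~t.}&&M_\cS(A+BK,P)\prec0\quad\forall(A,B)\in\cC,
\end{aligned}
\end{equation}
and we call $P$ a \emph{common certificate}. We identify $(A,B)$ with $Z:=[A\ B]^\top$ and set
\begin{align*}
\mb A&:=\Theta\Theta^\top,&\Zc&:=\mb A^{-1}\Theta X_1^\top,\\
D_{\mathrm c}&:=X_1-\Zc^\top\Theta,&\mb Q&:=\Delta\Delta^\top-D_{\mathrm c}D_{\mathrm c}^\top.
\end{align*}
Under Assumption~\ref{ass} we have $\mb A\succ0$, $\mb Q\succeq0$ and, by \cite[(17)]{bdt},
\begin{equation}
\label{C}
\cC=\{Z(\Upsilon):=\Zc+\mb A^{-1/2}\Upsilon\mb Q^{1/2}\colon\|\Upsilon\|\le1\}.
\end{equation}
Throughout, $Y:=KP$ and $F:=\smat{P\\Y}$, so $(A+BK)P=Z^\top F$.

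\subsection{Conditions available so far}

Take any factorization $\beta=\eta\gamma^\top$ and define
\begin{equation}
\label{DEG}
\begin{gathered}
\mb D:=\alpha\otimes P+\He\{\beta\otimes(\Zc^\top F)\},\\
E:=\eta^\top\otimes\mb Q^{1/2},\qquad G:=\gamma^\top\otimes(\mb A^{-1/2}F).
\end{gathered}
\end{equation}
At the model $Z(\Upsilon)$, the matrix in \eqref{P1} equals
\begin{align}
M(\Upsilon,F)&:=\alpha\otimes P+\He\{\beta\otimes(Z(\Upsilon)^\top F)\}\notag\\
&\phantom{:}=\mb D+\He\{G^\top(I\otimes\Upsilon)E\}.\label{M}
\end{align}
By completing a square, a sufficient condition for \eqref{P1} is
\begin{equation}
\label{scaled}
\mb D+E^\top E+G^\top G\prec0.
\end{equation}
Up to a Schur complement, \cite[Thm.~1]{bdt} is \eqref{scaled} with $(\eta,\gamma)=(\beta,I)$. Likewise, \cite[Prop.~1]{bdt} uses $(\tau^{1/2}I,\tau^{-1/2}\beta^\top)$ with $\tau>0$, and \cite[Thm.~2]{bdt} uses vectors $\eta$, $\gamma$. The scalings of \cite{cga} amount to varying the factorization.

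\begin{remark}
It is left open in \cite[\S V]{bdt} whether rank one yields new regions for $s>2$. It does not. A nonempty $\cS$ has a real point, so a real translation and a congruence give $\alpha=-I$. For vectors $\eta,\gamma\ne0$, the matrix $\He\{z\eta\gamma^\top\}$ has at most one positive eigenvalue. Hence $z\in\cS$ if and only if
$0<\det(I-\He\{z\eta\gamma^\top\})=|1-z\gamma^\top\eta|^2-|\eta|^2|\gamma|^2|z|^2$.
This is a vertical halfplane if $\eta$ and $\gamma$ are parallel, and a disk otherwise.
\end{remark}

\section{Exact design for generic LMI regions}
\label{sec:main}

A solution of \eqref{P1} for other data of $\cS$, or for a smaller region as in \cite[Ex.~5]{bdt}, meets the specification equally well. We first collect all these possibilities in one problem. For $P\succ0$, let
\begin{equation*}
\cW(A,P):=\{x^{\sa H}APx\colon x\in\compl^n,\ x^{\sa H}Px=1\}.
\end{equation*}
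This is the numerical range of $P^{-1/2}AP^{1/2}$, so it contains the spectrum of $A$ \cite[\S1.2]{hj}. Consider
\begin{equation}
\label{P2}
\begin{aligned}
&\text{find}&&P=P^\top\succ0,\ K\\
&\text{s.~t.}&&\cW(A+BK,P)\subseteq\cS\quad\forall(A,B)\in\cC.
\end{aligned}
\end{equation}
We call \emph{polygon} a finite intersection of sets of the form $\{z\colon\operatorname{Re}(e^{j\theta}z)<c,\ \operatorname{Re}(e^{-j\theta}z)<c\}$, each taken with the sector data of \cite{cg},
\begin{equation}
\label{sector}
\alpha_i=-2cI_2,\qquad\beta_i=\smat{\cos\theta&\sin\theta\\-\sin\theta&\cos\theta}.
\end{equation}

\begin{proposition}
\label{prop}
Let Assumption~\ref{ass} hold. A pair $(P,K)$ solves \eqref{P2} if and only if it solves \eqref{P1} for some LMI region $\cS'\subseteq\cS$ with some data. If $\cS$ is a polygon, \eqref{P1} and \eqref{P2} have the same solutions.
\end{proposition}
\begin{proof}
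Write $A_K:=A+BK$. If $x^{\sa H}Px=1$ and $z=x^{\sa H}A_KPx$, then for any data
\begin{equation}
\label{compress}
(I\otimes x)^{\sa H}M_\cS(A_K,P)(I\otimes x)=\alpha+\He\{z\beta\}.
\end{equation}
Applied to $\cS'$, this proves the ``if'' part.

The matrix $\beta_i$ in \eqref{sector} is unitarily similar to $\diag(e^{j\theta},e^{-j\theta})$. Its characteristic matrix is therefore negative definite exactly when $\He\{e^{\pm j\theta}A_KP\}\prec2cP$, that is, when $\cW(A_K,P)$ lies in both halfplanes. This proves the claim on polygons.

Finally, let $(P,K)$ solve \eqref{P2}. The union of $\cW(A_K,P)$ over $\cC$ is a compact subset of $\cS$. Cover it by finitely many open squares contained in $\cS$. The convex hull of these squares and of their conjugates is a polygon $\cS'\subseteq\cS$. The pair $(P,K)$ solves \eqref{P2}, hence \eqref{P1}, for $\cS'$.
\end{proof}

To quantify feasibility, define for all $F=\smat{P\\Y}$ with $P$ symmetric
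\begin{align*}
g_1(F)&:=\max_{Z\in\cC}\lambda_{\max}\big(\alpha\otimes P+\He\{\beta\otimes(Z^\top F)\}\big),\\
g_2(F)&:=\max_{Z\in\cC,\,|x|=1}\lambda_{\max}\big((x^{\sa H}Px)\alpha+\He\{(x^{\sa H}Z^\top Fx)\beta\}\big),
\end{align*}
where $x\in\compl^n$, and for $i=1,2$
\begin{equation*}
f_i(F):=\max\{\lambda_{\max}(-P),g_i(F)\},\quad\delta_i:=-\min_{|F|\le1}f_i(F).
\end{equation*}
Each $f_i$ is a maximum of linear functions of $F$, hence convex and positively homogeneous. The solutions of \eqref{P1} correspond to $f_1(F)<0$ and those of \eqref{P2} to $f_2(F)<0$. So each problem is feasible if and only if its \emph{margin} $\delta_i$ is positive. The compression in \eqref{compress} gives $f_2\le f_1$, and thus $\delta_2\ge\delta_1$.

The next lemma removes the matrix $Z$ without any loss.

\begin{lemma}
\label{lem:elim}
Let Assumption~\ref{ass} hold, $X\in\real^{n\times q}$ and $W\in\real^{(n+m)\times q}$. Then $W=ZX$ for some $Z\in\cC$ if and only if, for some $\Gamma\in\real^{q\times q}$,
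\begin{equation}
\label{elim}
X^\top\mb QX-(W-\Zc X)^\top\mb A(W-\Zc X)-\Gamma\Gamma^\top=0.
\end{equation}
\end{lemma}
\begin{proof}
Set $U:=\mb A^{1/2}(W-\Zc X)$ and $V:=\mb Q^{1/2}X$. By \eqref{C}, the claim is the standard fact that $U=\Upsilon V$ for a contraction $\Upsilon$ if and only if $U^\top U\preceq V^\top V$. Necessity is clear. For sufficiency, define $\Upsilon$ by $Vy\mapsto Uy$ on the image of $V$, and as zero on its orthogonal complement.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass} hold and let $\cS$ be an LMI region with data $(\alpha,\beta)$ of any size and rank. Let $U_0,X_0,X_1,\Delta,\alpha,\beta$ be rational, of total length $L$.

(i) Given an integer $b\ge1$, a deterministic algorithm with time polynomial in $L$ and $b$ either returns a rational solution $(P,K)$ of \eqref{P2}, or correctly reports that $\delta_1\le\delta_2<2^{-b}$. In the first case, $A+BK$ is $\cS$-stable for all $(A,B)\in\cC$.

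(ii) Run for $b=1,2,\dots$, the algorithm returns a gain if and only if \eqref{P1} is feasible for some LMI region $\cS'\subseteq\cS$ with some data. The total time is then polynomial in $L$ and $\log(1/\delta_2)$.
\end{theorem}
\begin{proof}
We first show that, for rational $F$ and $t$, the inequality $g_2(F)\ge t$ can be decided in polynomial time. Note that $\mb A$, $\Zc$, $\mb Q$ are rational and computable in polynomial time.

Take as real unknowns $X=[x_1\ x_2]\in\real^{n\times2}$, $W=[w_1\ w_2]\in\real^{(n+m)\times2}$, $\Gamma\in\real^{2\times2}$ and $\sigma\in\real$. Write $x=x_1+jx_2$ and $w=w_1+jw_2$. Let $q_1,q_2,q_3$ be the three distinct entries of the left side of \eqref{elim}, and define real quadratic polynomials $q_4,\dots,q_8$ by
\begin{gather*}
q_4:=|X|^2-1,\qquad q_5:=t+\sigma^2,\\
q_6:=x^{\sa H}Px,\qquad q_7+jq_8:=w^{\sa H}Fx.
\end{gather*}
By Lemma~\ref{lem:elim}, $q_1=\dots=q_4=0$ for some $\Gamma$ if and only if $|x|=1$ and $w=Zx$ for some $Z\in\cC$. In that case $q_7+jq_8=x^{\sa H}Z^\top Fx$. A Hermitian matrix has largest eigenvalue at least $t$ if and only if $t+\sigma^2$ is one of its eigenvalues for some $\sigma$. Thus $g_2(F)\ge t$ if and only if
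\begin{equation*}
\sum_{i=1}^4q_i^2+\big(\det(q_5I-q_6\alpha-\He\{(q_7+jq_8)\beta\})\big)^2=0
\end{equation*}
has a real solution. The determinant is a polynomial of degree at most $s$ in the four quantities $q_5,\dots,q_8$. Its coefficients are real and rational, and interpolation on $\{0,\dots,s\}^4$ yields them in polynomial time. Fact~\ref{fact:gp} with $k=8$ now decides the inequality.

Since $\lambda_{\max}(-P)<t$ is a test of positive definiteness, we can also decide $f_2(F)\ge t$ in polynomial time. By \eqref{C}, $\cC$ lies in a ball of radius $2^{\operatorname{poly}(L)}$, so $f_2$ is $2^{\operatorname{poly}(L)}$-Lipschitz. Bisection on $t$ then evaluates $f_2$ to any accuracy in polynomial time.

Apply Fact~\ref{fact:gls} with the independent entries of $P$ and $Y$ as coordinates. Their unit ball contains $\{|F|\le1\}$, so we obtain a rational $F$ with $f_2(F)\le-\delta_2+2^{-b-1}$. Decide exactly whether $f_2(F)<0$. If so, return $P$ and $K=YP^{-1}$. If not, $\delta_2\le2^{-b-1}$. This proves (i).

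A gain is returned as soon as $2^{-b}\le\delta_2$, and never if $\delta_2=0$. Hence (ii) follows from Proposition~\ref{prop}.
\end{proof}

The tolerance $2^{-b}$ concerns only the negative answer, and a returned gain meets the specification exactly. Theorem~\ref{thm:main} succeeds whenever one of the conditions in \cite{bdt} for the energy bound does, with or without inner approximation. If $\cS\subseteq\{\operatorname{Re}z<-\ell\}$, then \eqref{P2} implies $\He\{(A+BK)P\}\prec-2\ell P$, so in continuous time a common Lyapunov function for the decay rate is retained.

\section{Necessary and sufficient test for prescribed data}
\label{sec:prescribed}

We return to \eqref{P1} with the data $(\alpha,\beta)$ as given. The next result extends the exactness in \cite[Thm.~2, Cor.~2]{bdt} from rank one to every fixed rank, with an algorithm in place of an LMI.

\begin{theorem}
\label{thm:rank}
Fix $r$. In the setting of Theorem~\ref{thm:main}, let $(\alpha,\beta)$ have block rank at most $r$. Whether a rational pair $(P,K)$ solves \eqref{P1} can be decided in polynomial time. Moreover, in time polynomial in $L$ and $b$, one can either find a solution of \eqref{P1} or correctly report that $\delta_1<2^{-b}$.
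\end{theorem}
\begin{proof}
The function $g_1$ is a maximum over the diagonal blocks, so consider one block. Compute rational $\eta,\gamma$ with $r$ columns and $\beta=\eta\gamma^\top$. For $X\in\real^{n\times s}$, the quadratic form of the matrix in $g_1$ at $\operatorname{vec}X$ is
\begin{equation*}
\langle X,PX\alpha\rangle+2\langle W,FX\gamma\rangle,\qquad W=ZX\eta.
\end{equation*}
By Lemma~\ref{lem:elim}, $g_1(F)\ge t$ if and only if, for some $X,W,\Gamma,\sigma$, this expression equals $t+\sigma^2$, $|X|^2=1$, and \eqref{elim} holds with $X\eta$ in place of $X$. These are $r(r+1)/2+2$ quadratic equations, so Fact~\ref{fact:gp} applies to the sum of their squares. The rest is as in Theorem~\ref{thm:main}.
\end{proof}

The rank bound cannot be dropped. General LMIs with ellipsoidal uncertainty are known to be hard \cite{btn}, but \eqref{P1} has a rigid Kronecker structure and a free matrix $P$, so it needs its own reduction. In the next result the data matrices are arbitrary, as when their columns come from separate experiments.

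\begin{theorem}
\label{thm:hard}
For rational input satisfying Assumption~\ref{ass}, deciding feasibility of \eqref{P1} is coNP-hard. This holds even if $m=1$ and $\delta_1$ is either zero or at least an inverse polynomial in $L$.
\end{theorem}
\begin{proof}
Take a graph on $q\ge2$ vertices with clique number $\omega$, and an integer $1\le\ell<q$. We construct an instance that is feasible if and only if $\omega\le\ell$.

\emph{Step 1: encoding the graph.} As is usual for biquadratic forms (see, e.g., \cite{ling}), we use the Motzkin--Straus theorem \cite{ms}: the maximum of $\sum_{\{u,v\}\text{ edge}}p_up_v$ over the unit simplex is $(1-1/\omega)/2$.

For each edge, list the pairs of vectors $(e_u+e_v,e_u+e_v)$ and $(e_u-e_v,e_u-e_v)$. Their contribution to the sum of $(b^\top z)^2(g^\top y)^2$ over the listed pairs $(b,g)$ is $2(z_u^2+z_v^2)(y_u^2+y_v^2)+8z_uy_uz_vy_v$. Add copies of the pairs $(e_u,e_v)$ until every monomial $z_u^2y_v^2$, including $u=v$, has coefficient $2q$. The resulting $J=O(q^3)$ pairs satisfy
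\begin{equation*}
\sum_{i=1}^J(b_i^\top z)^2(g_i^\top y)^2=2q|z|^2|y|^2+8\!\!\sum_{\{u,v\}\text{ edge}}\!\!z_uy_uz_vy_v.
\end{equation*}
For unit $z,y$ we have $\sum_u|z_uy_u|\le1$, and $p_u=z_uy_u$ reaches every point of the simplex. With $\sa B:=[b_1\cdots b_J]$ and $\sa G:=[g_1\cdots g_J]$, it follows that
\begin{equation*}
\Lambda:=\max_{|y|\le1}\|\sa B\diag(\sa G^\top y)\|=\sqrt{2q+4-4/\omega}.
\end{equation*}
Different values of $\omega$ change $\Lambda^2$ by at least $4/q^2$. So we can compute from $q$ and $\ell$ rationals $t,\delta\in(0,1]$, with $1/\delta$ polynomial in $q$, such that $t\Lambda\le2-\delta$ if $\omega\le\ell$ and $t\Lambda\ge2+\delta$ otherwise.

Let $n:=q+J$, let $\mb 1\in\real^q$ be the all-ones vector, and define the $n\times n$ matrices
\begin{equation*}
\sa S:=\smat{0&\sa B\\-\sa B^\top&0},\qquad\sa E:=\smat{\mb 1&0&0\\0&\sa G^\top&0}.
\end{equation*}
For a skew-symmetric contraction $\Omega$, let $y$ collect the entries $2,\dots,q+1$ of its first row. Then $y$ ranges over the unit ball. The matrix $\sa S\circ(\sa E\Omega\sa E^\top)$ is symmetric, with zero diagonal blocks and upper right block $\sa B\diag(\sa G^\top y)$. Hence
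\begin{equation}
\label{Lambda}
\max_\Omega\lambda_{\max}\big(\sa S\circ(\sa E\Omega\sa E^\top)\big)=\Lambda.
\end{equation}

\emph{Step 2: the inequality at $P=I$.} Set $\kappa:=(n+1)^3$, $\tau:=\delta/(4\kappa)$, $V:=\diag(\tau^{-1},\dots,\tau^{-n})$ and $\sa E_\tau:=\sa E+\tau I$. The matrix $\sa E_\tau$ is invertible, because the rational eigenvalues of an integer matrix are integers. Define
\begin{gather*}
\mathcal A:=\{-V^4+V\sa E_\tau\Upsilon\sa E_\tau^\top V\colon\Upsilon\in\real^{n\times n},\ \|\Upsilon\|\le1\},\\
\alpha_0:=-V^4,\qquad\beta_0:=\tfrac12(I+tV\sa SV),
\end{gather*}
and let $M_0$ be the characteristic matrix of $(\alpha_0,\beta_0)$. Take $A\in\mathcal A$ and set $\Omega:=(\Upsilon-\Upsilon^\top)/2$. The congruence by $V^{-1}\otimes V^{-1}$ turns $M_0(A,I)$ into
\begin{align*}
N&:=-V^2\otimes V^{-2}-V^{-2}\otimes V^2+t\sa S\otimes(\sa E\Omega\sa E^\top)+N',\\
N'&:=V^{-2}\otimes\big(\sa E_\tau(\Upsilon-\Omega)\sa E_\tau^\top\big)+t\sa S\otimes(\sa E_\tau\Omega\sa E_\tau^\top-\sa E\Omega\sa E^\top).
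\end{align*}
Since $\|\sa S\|,\|\sa E\|\le n$, the third term of $N$ has norm at most $\kappa$, and $\|N'\|\le\tau^2(n+1)^2+\tau n(2n+1)\le\kappa\tau$.

Let $\mathcal V$ be the span of the vectors $e_i\otimes e_i$. The diagonal matrix $V^2\otimes V^{-2}+V^{-2}\otimes V^2$ has entries $2$ on $\mathcal V$ and at least $\tau^{-2}$ on $\mathcal V^\perp$. The compression of the third term of $N$ to $\mathcal V$ is $t\sa S\circ(\sa E\Omega\sa E^\top)$.

If $\omega>\ell$, then \eqref{Lambda} provides $\Upsilon=\Omega$ and a unit $v\in\mathcal V$ with $v^\top Nv\ge\delta-\kappa\tau>0$. If $\omega\le\ell$, then for every contraction $\Upsilon$ and every $v=v_1+v_2\in\mathcal V\oplus\mathcal V^\perp$,
\begin{align*}
v^\top Nv&\le-\delta|v_1|^2+2\kappa|v_1||v_2|+(\kappa-\tau^{-2})|v_2|^2+\kappa\tau|v|^2\\
&\le-(\delta-2\kappa\tau)|v_1|^2-\tau^{-2}(1-3\kappa\tau)|v_2|^2\le-\tfrac\delta2|v|^2,
\end{align*}
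where we used $2|v_1||v_2|\le\tau|v_1|^2+|v_2|^2/\tau$. As $V\succeq I$, we conclude that
\begin{align}
\omega\le\ell&\implies M_0(A,I)\preceq-\tfrac\delta2I\ \text{ for all }A\in\mathcal A,\label{yes}\\
\omega>\ell&\implies M_0(A,I)\not\preceq0\ \text{ for some }A\in\mathcal A.\label{no}
\end{align}

\emph{Step 3: the freedom in $P$ and $K$ does not help.} Take $m=1$, $\Theta=\diag((\sa E_\tau^\top V)^{-1},1)$, $X_1=[-V^4\ 0]\Theta$ and $\Delta=V\sa E_\tau$. The consistent pairs are $[A\ B]=[-V^4\ 0]+\Delta\Upsilon'\Theta^{-1}$ with $\|\Upsilon'\|\le1$, so
\begin{equation*}
\mathcal A\times\{0\}\subseteq\cC\subseteq\mathcal A\times\real^n.
\end{equation*}
Take $\alpha=\diag(\alpha_0,\alpha_0)$ and $\beta=\diag(\beta_0,\beta_0^\top)$, so that $M_\cS=\diag(M_0,M_1)$ with $M_1$ the characteristic matrix of $(\alpha_0,\beta_0^\top)$. The instance is computable in polynomial time. The set $\mathcal A$ is closed under transposition, and for $i=0,1$
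\begin{equation}
\label{swap}
(I\otimes P^{-1})M_i(A,P)(I\otimes P^{-1})=M_{1-i}(A^\top,P^{-1}).
\end{equation}
If $\omega\le\ell$, then \eqref{yes} and \eqref{swap} show that $(P,K)=(I,0)$ solves \eqref{P1}, and $\delta_1\ge\delta/(2\sqrt n)$.

Conversely, let \eqref{P1} be feasible. By taking $B=0$, the set of $P\succ0$ with $M_\cS(A,P)\preceq0$ for all $A\in\mathcal A$ is nonempty. It is convex and, by \eqref{swap}, closed under inversion. The iteration $P\mapsto(P+P^{-1})/2$ thus stays in it, and converges to $I$. In the limit, $M_0(A,I)\preceq0$ on $\mathcal A$, so $\omega\le\ell$ by \eqref{no}.
\end{proof}

\section{Alternative conditions in LMI form}
\label{sec:lmi}

The conditions in \cite{bdt} are semidefinite programs. We show here that this form can be kept at an arbitrarily small loss.

Regard $\Upsilon$ as an $(n+m)\times n$ matrix of indeterminates. Let $\Sigma_k$ be the set of symmetric polynomial matrices, of any size, of the form
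\begin{equation*}
S(\Upsilon)^\top S(\Upsilon)+\sum_{i\le l}(\Upsilon^\top\Upsilon-I)_{il}R_{il}(\Upsilon),
\end{equation*}
with $\deg S\le k$ and $R_{il}$ symmetric of degree at most $2k-2$. Following the approach of \cite{sh}, consider
\begin{equation}
\label{LMI}
\begin{aligned}
&\text{find}&&P=P^\top\succ0,\ Y\\
&\text{s.~t.}&&-I-M(\Upsilon,F)\in\Sigma_k.
\end{aligned}
\end{equation}
Write $S^\top S$ through a Gram matrix and match coefficients. Then \eqref{LMI} becomes a semidefinite program with a Gram matrix of size $sn\binom{n(n+m)+k}{k}$, which is polynomial for fixed $k$. With $\hat\Upsilon:=I\otimes\Upsilon$, we have for all $E$ and $G$
\begin{align}
&E^\top E+G^\top G\pm\He\{G^\top\hat\Upsilon E\}\label{square}\\
&\quad=(\hat\Upsilon E\pm G)^\top(\hat\Upsilon E\pm G)+E^\top(I-\hat\Upsilon^\top\hat\Upsilon)E\in\Sigma_1.\notag
\end{align}
So, after rescaling $F$, every solution of \eqref{scaled} solves \eqref{LMI} with $k=1$. For higher orders, the next lemma takes the place of Petersen's lemma. Its proof is in the appendix.

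\begin{lemma}
\label{lem:sos}
Let $r\ge1$ and $\eps\in(0,1]$. There is $k=O(r^{144}\eps^{-14})$, depending only on $r$ and $\eps$, with the following property. If $\phi(\Upsilon)=\He\{G^\top(I_r\otimes\Upsilon)E\}$, with $E$ and $G$ real, satisfies $\phi(\Upsilon)\preceq I$ for all contractions, then $(1+3\eps)I-\phi\in\Sigma_k$.
\end{lemma}

Let $\cC_\eps:=\{Z(\Upsilon)\colon\|\Upsilon\|\le1+\eps\}$. Replacing $\Delta$ by $(1+\eps)\Delta$ replaces $\mb Q$ by a matrix that dominates $(1+\eps)^2\mb Q$. Feasibility for the bound $(1+\eps)\Delta$ therefore implies feasibility for $\cC_\eps$.

\begin{theorem}
\label{thm:lmi}
Let Assumption~\ref{ass} hold and let $\cS$ be an LMI region with data $(\alpha,\beta)$.

(i) Problem \eqref{P1} is feasible if and only if \eqref{LMI} is feasible for some $k$. Every solution of \eqref{LMI} solves \eqref{P1} with $K=YP^{-1}$.

(ii) For $r\ge1$ and $\eps\in(0,1]$ there is $k(r,\eps)=O(r^{144}\eps^{-14})$, depending on nothing else, such that \eqref{LMI} is feasible with $k=k(r,\eps)$ whenever the block rank is at most $r$ and \eqref{P1} is feasible with $\cC_\eps$ in place of $\cC$.
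\end{theorem}
\begin{proof}
A solution of \eqref{LMI} has $M(\Upsilon,F)\preceq-I$ whenever $\Upsilon^\top\Upsilon=I$. By the singular value decomposition, every contraction is a convex combination of such matrices. Since $M$ is affine in $\Upsilon$, \eqref{P1} follows.

For (ii), take a solution for $\cC_\eps$ and consider one diagonal block. Write it as in \eqref{M}, $M=\mb D+\Phi(\Upsilon)$, where $\eta$ and $\gamma$ have $r$ columns. Then $H:=-\mb D\succ0$, and $\phi:=(1+\eps)H^{-1/2}\Phi H^{-1/2}$ satisfies the hypothesis of Lemma~\ref{lem:sos}. The lemma, with $\eps/6$ in place of $\eps$, gives $(1+\eps/2)I-\phi\in\Sigma_k$. Equivalently,
\begin{equation*}
-M-\tfrac{\eps}{2+2\eps}H\in\Sigma_k.
\end{equation*}
Both $M$ and $H$ are linear in $F$. Scale $F$ so that $\frac{\eps}{2+2\eps}H\succeq I$ in all blocks. Then \eqref{LMI} holds.

Finally, by compactness, a solution of \eqref{P1} remains one for $\cC_\eps$ if $\eps$ is small. So (ii) with $r=s$ completes (i).
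\end{proof}

Item (i) alone can also be obtained from the theory in \cite{sh}. What is added is the uniform order in (ii), whose exponents we have not optimized. For bounded regions, Proposition~\ref{prop} removes the dependence on the rank as well, at the price of a tolerance on the region.

\begin{corollary}
Let Assumption~\ref{ass} hold, let $\cS$ be a nonempty bounded LMI region and let $\eps\in(0,1]$. Let $z_0$ be the midpoint of $\cS\cap\real$ and $\cS_\eps:=z_0+(\cS-z_0)/(1+\eps)$. There is a polygon with $\lceil5/\eps\rceil$ blocks whose program \eqref{LMI}, with $k=k(2,\eps)$, has two properties. Its solutions solve \eqref{P2} for $\cS$ and $\cC$. It is feasible whenever \eqref{P1} is feasible for $\cC_\eps$ and some LMI region contained in $\cS_\eps$.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop} and Theorem~\ref{thm:lmi}, it suffices to find a polygon $\cS'$ with $\cS_\eps\subseteq\cS'\subseteq\cS$. After a real affine change, $\cS=\{x+jy\colon|x|<1,\ |y|<\psi(x)\}$ with $\psi$ positive and concave. Set $\psi(\pm1):=0$, $N:=\lceil5/\eps\rceil$ and $x_i:=-1+2i/N$ for $i=0,\dots,N$. Let $\cS'\subseteq\cS$ be the interior of the convex hull of the points $x_i\pm j\psi(x_i)$. It needs one block for each of the $N$ intervals.

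Let $z\in\cS_\eps$. By convexity, $\cS$ contains $z+\eps t/(1+\eps)$ for all $t\in(-1,1)$. Since $\eps/(1+\eps)>2/N$, this segment meets a line $x=x_i$ on each side of $z$. The two meeting points lie in $\cS'$, and so does $z$.
\end{proof}

\section{Comparison on two examples}
\label{sec:ex}

\subsection{Continuous time}
\label{sec:ct}

Take $n=m=1$, $\Theta=I$, $X_1=[0\ 1]$ and a scalar $\Delta>0$, so that $\cC$ is centered at an integrator. Let $\cS$ be the left cone with vertex $0$ and semiaperture $\theta\in(0,\pi/2)$. The number $A+BK$ ranges over the interval with center $K$ and radius $\Delta\sqrt{1+K^2}$. Hence \eqref{P1} is feasible if and only if $\Delta<1$.

Condition \eqref{scaled}, for any factorization, also covers complex contractions. It therefore forces the whole disk with that center and radius into $\cS$, which requires $\Delta<\sin\theta$. The same holds for any inner approximation of $\cS$. The conditions in \cite{bdt} for the energy bound, even with the scalings of \cite{cga}, thus lose a factor of at least $1/\sin\theta$, which is unbounded as $\theta\to0$. Theorems~\ref{thm:main} and~\ref{thm:rank} lose nothing, and the order $k(2,\eps)$ in Theorem~\ref{thm:lmi} does not depend on $\theta$.

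\subsection{Discrete time}

Theorem~\ref{thm:main} can improve on \cite{bdt} even where the latter is exact for \eqref{P1}. Let $\cS$ be the unit disk with its usual data and
\begin{equation*}
A_1:=0.9\smat{0&-1\\1&0},\qquad A_2:=0.9\smat{3/4&0\\1&0}.
\end{equation*}
Both matrices have numerical radius $0.9$, and they differ only in the first row. Let $a^\top$ be the first row of $[\frac12(A_2-A_1)\ \ 0]\in\real^{2\times3}$. Take $\Zc^\top=[\frac12(A_1+A_2)\ \ 0]$, $\mb Q=e_1e_1^\top$ and $\mb A^{-1}=aa^\top+10^{-4}I$. These arise from any $\Theta$ with $\Theta\Theta^\top=\mb A$, together with $X_1=\Zc^\top\Theta$ and $\Delta=e_1$.

Every consistent $A$ is within $0.01$ of the segment from $A_1$ to $A_2$, so $(P,K)=(I,0)$ solves \eqref{P2}. On the other hand, $(A_1,0)$ and $(A_2,0)$ belong to $\cC$, so \eqref{P1} requires $A_iPA_i^\top\prec P$ for $i=1,2$, whatever the gain. If $p_-\le p_+$ are the eigenvalues of $P$, these inequalities give $0.81p_+<p_-$ and $0.81\cdot\frac{25}{16}p_-<p_+$. This is impossible, because $0.81^2\cdot\frac{25}{16}>1$.

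\section*{Appendix}

We prove Lemma~\ref{lem:sos} after two auxiliary results. With a repeated block, the terms of $\phi$ can cancel, so a bound on $\phi$ gives no bound on $\|E\|\|G\|$. The first result repairs this. Below, $E_l$ and $G_l$ are the block rows of $E$ and $G$, so that $\phi(\Upsilon)=\sum_l\He\{G_l^\top\Upsilon E_l\}$.

\begin{lemma}
\label{lem:factors}
Let $\phi$ be as in Lemma~\ref{lem:sos}, $\rho:=3r^5$ and $\nu:=24r^6$. Then $\phi(\Upsilon)=\He\{G^\top(I_\rho\otimes\Upsilon)E\}$ for new factors with $\|E\|^2\le\nu/2$ and $\|G\|^2\le\nu/2$.
\end{lemma}
\begin{proof}
Define $\sa T(a,x,b,y):=\sum_l(a^\top G_lx)(b^\top E_ly)$. Then
\begin{equation}
\label{sym}
\sa T(a,x,b,y)+\sa T(a,y,b,x)=x^\top\phi(ab^\top)y.
\end{equation}
Since $\phi$ is odd, $\|\phi\|\le1$ on contractions, so \eqref{sym} has modulus at most $1$ on unit vectors. For a four-linear form $\sa T$, let $\|\sa T\|$ be its maximum on unit vectors. Let its rank be the dimension of the span of the bilinear forms $\sa T(\cdot,\cdot,b,y)$.

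Any four-linear form can be \emph{normalized} as in Auerbach's lemma. Choose unit vectors $b_l,y_l$ such that the forms $\sa T(\cdot,\cdot,b_l,y_l)$ are a basis of this span with maximal volume. The coordinates of $\sa T(\cdot,\cdot,b,y)$ in this basis are bilinear in $(b,y)$. By Cramer's rule, they have modulus at most $|b||y|$. We thus obtain a representation with as many terms as the rank, in which $\|E_l\|\le1$ and $a^\top G_lx=\sa T(a,x,b_l,y_l)$. In particular, $\|G_l\|\le\|\sa T\|$.

Normalize our $\sa T$, whose rank is at most $r$. Let $\Pi$ be the orthogonal projector onto the span of the at most $r^2$ vectors $E_{l'}^\top b_l$, and let $\Pi':=I-\Pi$. Then $\sa T(a,y_l,b_l,\Pi'x)=0$. For unit vectors, \eqref{sym} gives $|\sa T(a,\Pi'x,b_l,y_l)|\le1$, and hence $|\sa T(a,\Pi'x,b,y)|\le r$. Using \eqref{sym} again, $|\sa T(a,\Pi x,b,\Pi'y)|\le r+1$. Define
\begin{align*}
\sa T'(a,x,b,y):={}&\sa T(a,x,b,y)-\tfrac12\sa T(a,\Pi x,b,\Pi y)\\
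&+\tfrac12\sa T(a,\Pi y,b,\Pi x)\\
={}&\sa T(a,\Pi'x,b,y)+\sa T(a,\Pi x,b,\Pi'y)\\
&+\tfrac12x^\top\Pi\phi(ab^\top)\Pi y.
\end{align*}
The second expression gives $\|\sa T'\|\le2r+\frac32\le4r$. By the first, $\sa T'$ also satisfies \eqref{sym}, so it defines the same $\phi$.

Let $(u_i)$ be a basis of the image of $\Pi$. As a form in $(a,x)$, $\sa T(a,\Pi y,b,\Pi x)$ lies in the span of the at most $r^5$ forms $(a^\top G_lu_i)(u_{i'}^\top x)$. So $\sa T'$ has rank at most $2r+r^5\le\rho$. Normalize $\sa T'$ and pad with zero terms. Then $\|E\|\le\sqrt\rho$ and $\|G\|\le4r\sqrt\rho$. Since $4r\rho=\nu/2$, rescaling the two factors concludes the proof.
\end{proof}

From now on we use these factors and set $c:=2\rho^2\nu^2/\eps$. For $\xi=(x,w)$, with $w=(w_1,\dots,w_\rho)$ and $w_l\in\real^{n+m}$, define the quadratic forms
\begin{align*}
q_0(\xi)&:=2w^\top Gx-(1+\eps)|x|^2,\\
q_{ll'}(\xi)&:=w_l^\top w_{l'}-(E_lx)^\top E_{l'}x,\qquad l\le l'.
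\end{align*}
There are $1+\rho(\rho+1)/2\le\rho^2$ of them. For $q(\xi)=\xi^\top B\xi$ with $B$ symmetric, write $q[\Xi]:=\langle B,\Xi\rangle$. The next result is a rank reduction in the spirit of \cite{barvinok95}.

\begin{lemma}
\label{lem:round}
Let $\Xi=\mu\mu^\top+C$ with $C\succeq0$, and let $C_x$ be the diagonal block of $C$ that corresponds to $x$. If $q_{ll'}[\Xi]=0$ for all $l\le l'$, then $q_0[\Xi]\le c\|C_x\|$.
\end{lemma}
\begin{proof}
Suppose $\operatorname{rank}C>\rho^2$. Choose $\zeta\ne0$ in the image of $C$ such that $\mu^\top B\zeta=0$ for the matrices $B$ of all the forms above. Scale it so that $\zeta^\top C^\dagger\zeta=1$, where $C^\dagger$ is the pseudoinverse. Replace $(\mu,C)$ by $(\mu+\zeta,C-\zeta\zeta^\top)$. This preserves the values of the forms, keeps $C\succeq0$ and lowers its rank.

By repetition, we can replace $\Xi$ by $\sum_{i=0}^{\rho^2}\xi^i(\xi^i)^\top$, where $\xi^i=(x^i,w^i)$ and the sum over $i\ge1$ is dominated by the original $C$. Hence $\tau:=\sum_{i\ge1}|x^i|^2\le\rho^2\|C_x\|$.

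Stack over $i$ to form $\hat w_l:=(w_l^i)_i$, $\hat v_l:=(E_lx^i)_i$ and $\hat u_l:=(G_lx^i)_i$. The families $(\hat w_l)$ and $(\hat v_l)$ have the same Gram matrix, so $\hat w_l=U\hat v_l$ for one contraction $U$. Partition $U$ according to $i=0$ and $i\ge1$. Its upper left block $U_0$ is a contraction of the size of $\Upsilon$. Bounding the other three blocks by Cauchy--Schwarz,
\begin{align*}
2\sum_i(w^i)^\top Gx^i&=2\sum_l\hat u_l^\top U\hat v_l\\
&\le(x^0)^\top\phi(U_0)x^0+2\nu|x^0|\sqrt\tau+\nu\tau.
\end{align*}
As $\phi(U_0)\preceq I$, we get
$q_0[\Xi]\le-\eps|x^0|^2+2\nu|x^0|\sqrt\tau+\nu\tau\le(\nu^2/\eps+\nu)\tau\le c\|C_x\|$.
\end{proof}

\smallskip
\emph{Proof of Lemma~\ref{lem:sos}.} We use three rules. The first two follow from the definition of $\Sigma_k$.

(a) Congruence by a polynomial matrix of degree at most $d$ maps $\Sigma_k$ into $\Sigma_{k+d}$.

(b) Multiplication by a scalar member of $\Sigma_d$ does the same.

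(c) If a polynomial $p$ of degree at most $2d+1$ is nonnegative on $[-\nu,\nu]$, then $p(\phi)\in\Sigma_{d+1}$.

For (c), the Markov--Luk\'acs theorem \cite[\S1.21]{szego} gives $p=(\nu+t)s_++(\nu-t)s_-$, with $s_\pm$ sums of squares of degree at most $2d$. (For even degree, multiply its representation by $1=\frac{(\nu+t)+(\nu-t)}{2\nu}$.) Since $\nu I\pm\phi\in\Sigma_1$ by \eqref{square}, rule (a) applies.

Set
\begin{equation*}
\sigma:=\frac{\eps^2}{8c},\quad d:=\Big\lceil\frac{\nu^2}{\sigma^2}\Big\rceil,\quad J:=\Big\lceil\frac{16c^4}{\eps^4}\Big\rceil,
\end{equation*}
and $k:=(J+1)(d+1)$. Since $c=O(r^{22}/\eps)$, we have $k=O(r^{144}\eps^{-14})$.

\emph{Step 1: a polynomial filter.} Let $t_0:=1+2\eps$. For $t\in[-\nu,\nu]$, let $b_t$ be the average of $d$ independent random variables with values $\pm\nu$ and mean $t$. The Bernstein polynomial $h(t):=\Pr\{b_t\ge t_0\}$ has degree at most $d$ and values in $[0,1]$. We have $\mathbb E|b_t-t|\le\nu/\sqrt d\le\sigma$. Markov's inequality then gives $h(t)(t_0-t)\le\sigma$ for $t<t_0$, and $(1-h(t))(t-t_0)\le\sigma$ for $t\ge t_0$. Thus $h(t)^2(t-t_0)\ge\max\{t-t_0,0\}-2\sigma$. Consequently $g(t):=h(t)^2(t-1-\eps)$ satisfies, on $[-\nu,\nu]$,
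\begin{equation}
\label{g}
g(t)\ge\eps h(t)^2-2\sigma,\qquad g(t)\ge t-t_0-2\sigma.
\end{equation}
Let $H:=h(\phi)$ and $\Psi:=\smat{H\\(I_\rho\otimes\Upsilon)EH}$, of degree at most $d+1$. If $B_0$ and $B_{ll'}$ are the matrices of $q_0$ and $q_{ll'}$, then
\begin{equation}
\label{Psi}
\Psi^\top B_0\Psi=g(\phi),\qquad\pm\Psi^\top B_{ll'}\Psi\in\Sigma_{d+1}.
\end{equation}
The second relation holds because $2\Psi^\top B_{ll'}\Psi=\He\{HE_l^\top(\Upsilon^\top\Upsilon-I)E_{l'}H\}$.

\emph{Step 2: separation.} Suppose $(1+3\eps)I-\phi\notin\Sigma_k$. Consider the symmetric polynomial matrices of the size of $\phi$ and of degree at most $2k$. On this finite-dimensional space there is a linear functional $\cL\ne0$ that is nonnegative on the convex cone $\Sigma_k$ and has $\cL(\phi)\ge(1+3\eps)\cL(I)$.

Every entry $\upsilon$ of $\Upsilon$ has $1-\upsilon^2\in\Sigma_1$. By induction with $1-u^2\upsilon^2=(1-u^2)+u^2(1-\upsilon^2)$, every monomial $u$ of degree at most $k$ has $1-u^2\in\Sigma_k$. For two such monomials $u,v$,
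\begin{align*}
2I\pm uv\He\{e_ie_l^\top\}={}&(ue_i\pm ve_l)(ue_i\pm ve_l)^\top\\
&+(I-u^2e_ie_i^\top)+(I-v^2e_le_l^\top)
\end{align*}
belongs to $\Sigma_k$. So $\cL(I)=0$ would force $\cL=0$. We normalize $\cL(I)=1$, and then $\cL(\phi)\ge1+3\eps$.

\emph{Step 3: reweighting.} A \emph{pseudo-expectation of order $\ell$} is a linear functional $\sa L$ on scalar polynomials of degree at most $2\ell$ that is nonnegative on $\Sigma_\ell$ and has $\sa L(1)=1$. The functional $\sa L_0(u):=\cL(uI)$ has order $k$. We claim that
\begin{equation}
\label{claim}
\sa L_0(|Hy|^2)\le\eps/(2c)\quad\text{for every unit vector }y.
\end{equation}
The argument adapts the reweighting technique of \cite{brs,bks}, with linear tilts as in \cite{ce}.

Fix $y$ and let $\xi=(x,w):=\Psi y$, so that $x=Hy$. By (c) and (a), $1-|x|^2\in\Sigma_{d+1}$. For $\sa L$ of order at least $d+1$, let $C(\sa L):=\sa L(xx^\top)-\sa L(x)\sa L(x)^\top\succeq0$. Then
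\begin{equation}
\label{bounds}
|\sa L(x)|^2+\tr C(\sa L)\le1,\quad\sa L(y^\top g(\phi)y)\le c\|C(\sa L)\|.
\end{equation}
The second inequality follows from \eqref{Psi} and Lemma~\ref{lem:round}, applied to $\Xi=\sa L(\xi\xi^\top)$ and $\mu=\sa L(\xi)$.

Let $\sa L$ have order $\ell\ge2(d+1)$. We define a random successor $\sa L'$. If $C(\sa L)=0$, let $\sa L':=\sa L$. Otherwise $|\sa L(x)|<1$ by \eqref{bounds}. Take a unit eigenvector $b$ for the largest eigenvalue of $C(\sa L)$, and set
\begin{equation*}
u_\pm:=\tfrac12(1\pm b^\top x)=\tfrac14(1-|x|^2)+\tfrac14|b\pm x|^2\in\Sigma_{d+1}.
\end{equation*}
With probability $\pi_\pm:=\sa L(u_\pm)>0$, let $\sa L'(\cdot):=\sa L(u_\pm\,\cdot)/\pi_\pm$. By (b), $\sa L'$ has order $\ell-d-1$. Moreover, $\mathbb E\sa L'=\sa L$ and $\sa L'(x)=\sa L(x)\pm C(\sa L)b/(2\pi_\pm)$. Since $1/\pi_++1/\pi_-\ge4$, in all cases
\begin{equation*}
\mathbb E|\sa L'(x)|^2\ge|\sa L(x)|^2+\|C(\sa L)\|^2.
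\end{equation*}
Iterating from $\sa L_0$ gives $\sa L_1,\dots,\sa L_J$, all of order at least $d+1$. As $|\sa L_J(x)|\le1$, we have $\sum_{i<J}\mathbb E\|C(\sa L_i)\|^2\le1$. Hence $\mathbb E\|C(\sa L_i)\|\le J^{-1/2}$ for some $i$. Averaging \eqref{bounds} at this index yields
\begin{equation*}
\sa L_0(y^\top g(\phi)y)\le cJ^{-1/2}\le\eps^2/(4c).
\end{equation*}
By (c) and the first inequality in \eqref{g}, $\eps\,\sa L_0(|Hy|^2)\le\eps^2/(4c)+2\sigma=\eps^2/(2c)$. This is \eqref{claim}.

\emph{Step 4: contradiction.} Define a symmetric $\Xi$ by $\langle B,\Xi\rangle=\cL(\Psi^\top B\Psi)$ for all symmetric $B$. Then $\Xi\succeq0$ and, by \eqref{Psi}, $q_{ll'}[\Xi]=0$ and $q_0[\Xi]=\cL(g(\phi))$. For a unit $y$ and $x=Hy$, the matrix
\begin{equation*}
|x|^2I-xx^\top=\sum_{i<l}(x_ie_l-x_le_i)(x_ie_l-x_le_i)^\top
\end{equation*}
belongs to $\Sigma_d$. So $y^\top\Xi_xy=\cL(xx^\top)\le\sa L_0(|x|^2)\le\eps/(2c)$ by \eqref{claim}. Lemma~\ref{lem:round} with $\mu=0$ gives $\cL(g(\phi))\le\eps/2$. However, (c) and the second inequality in \eqref{g} give
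\begin{equation*}
\cL(g(\phi))\ge\cL(\phi)-t_0-2\sigma\ge\eps-2\sigma>\eps/2.
\end{equation*}
This contradiction proves the lemma. \hfill$\blacksquare$

\end{document}
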